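# Online Learning with the Endowment Effect: A Nearly Tight Memory–Regret Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential classifier disappoints its users when it errs on an example that it once classified correctly. Oiwa and Nakagawa (2014) modeled this by giving extra weight to such examples, and bounded the regret under the hypothesis that the learner never errs on one. We remove that hypothesis and show that 1) storing $m$ examples on average gives expected regret $O(\sqrt T+T/m^{1/3})$ against adaptive adversaries, whenever the feasible set surrounds the origin; 2) every learner with $B$ bits can be forced to have regret $\Omega(T/B^{1/3})$ until $B$ is linear in $T$, so this trade-off is optimal up to a factor $(\log T)^{1/3}$; 3) deterministic learners need linear memory to have sublinear regret; and 4) regret $O(\sqrt T+T/m^{1/5})$ is achievable on every bounded convex set.

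## 1 Introduction

Online classifiers revise their weights after each example, so an example that was handled correctly yesterday may be misclassified today. This event is called a *negative flip*. Oiwa and Nakagawa (2014) showed that people penalize it, related the penalty to the endowment effect (Thaler 1980), and added it to the regret. The new objective is easy to optimize if the whole prediction history is stored. Their question was what can be done with less memory.

Their main theorem gives regret $O(\sqrt T)$ for a gradient method that stores no examples. However, it assumes that no negative flip ever happens, and so excludes the event that the objective was designed for. To our knowledge, no bound without this assumption is known for a learner with sublinear memory. There are two obstacles.

- **Repetition.** An example may be correct once and then wrong many times. A small sample of the past will miss the single correct round, and the learner will use the wrong weight at every repetition.
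- **Feedback.** The stored sample affects the weights, and the weights determine which examples are classified correctly. Reusing a sample therefore biases the estimates, even on a fixed sequence.

To handle repetition, our learner occasionally plays a random weight vector. A recurring example is then soon classified correctly again, which gives a new chance to sample it. To handle feedback, each stored example is reserved in advance for one specific future occurrence, so no random choice is consulted twice. Balancing the cost of the random plays against the sampling error gives the exponent $1/3$, and we prove that this exponent cannot be improved. In particular, long-run average regret $\varepsilon$ is attained with $O(\varepsilon^{-3})$ stored examples, however long the stream is.

### 1.1 Notations

An example is $z=(x,y)\in\mathbb R^n\times\{-1,1\}$. The $i$-th coordinate of $w$ is $w^{(i)}$, norms are Euclidean, and $\mathrm{sgn}(0)=1$. The feasible set $\mathcal W$ is closed and convex, $\|w\|\le R$ on $\mathcal W$, and $\Pi_{\mathcal W}$ is the projection onto it. Each loss $\ell(\cdot;z)$ is convex, with subgradients of norm at most $G$ throughout $\mathcal W$. We write $\ell_t=\ell(\cdot;z_t)$. The strength of the bias is $\gamma>0$, and $\beta=\gamma/(1+\gamma)$.

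## 2 Sequential Learning

In round $t$ the learner picks $w_t\in\mathcal W$, receives $x_t$, predicts $\hat y_t=\mathrm{sgn}\langle w_t,x_t\rangle$, and observes $y_t$. An *adaptive* adversary chooses $z_t$ knowing $w_{1:t-1}$. A *strong* adversary also knows $w_t$.

We use the following bound for online gradient descent (OGD) with a self-tuned step size.

**Theorem 1** (Streeter and McMahan 2010). *Let $h_1,h_2,\dots$ be any vectors, $Q_i=\sum_{j\le i}\|h_j\|^2$, and $v_1\in\mathcal W$. Let $v_{i+1}=\Pi_{\mathcal W}(v_i-\sqrt2R\,h_i/\sqrt{Q_i})$, with no move while $Q_i=0$. Then for all $K$ and $u\in\mathcal W$,*
$$\sum_{i\le K}\langle h_i,v_i-u\rangle\le2\sqrt2R\sqrt{Q_K}.$$

## 3 Sequential Learning with the Endowment Effect

### 3.1 The Objective

Let $c_t=1[\hat y_t=y_t]$. An example is *endowed* if it was classified correctly in an earlier round, and $a_t$ indicates that $z_t$ is endowed. A negative flip is a round with $a_t=1$ and $c_t=0$. The regret is
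$$\mathrm{Regret}(T)=\max_{u\in\mathcal W}\sum_{t=1}^T r_t\big(\ell_t(w_t)-\ell_t(u)\big),\qquad r_t=1+\gamma\big(d_t+(1-d_t)a_t\big).$$
Setting $d_t=0$ gives the *strict* weights $1+\gamma a_t$, which are the ones Oiwa and Nakagawa define. Setting $d_t=c_t$ gives the *inclusive* weights, which also count a correct prediction in the current round. Our results hold for both unless we say otherwise.

### 3.2 The Earlier Bound

The algorithm E-OGD of Oiwa and Nakagawa is OGD started at $0$. Its step size is $c(1+\gamma)/\sqrt t$ after a correct prediction and $c/\sqrt t$ otherwise, where $c=\sqrt2R/(G(1+\gamma))$. Theorem 3 of their extended version states that, in the absence of negative flips,
$$\mathrm{Regret}(T)\le2\sqrt2RG(1+\gamma)\sqrt T.\tag{1}$$
The proof uses $r_t=1+\gamma c_t$. Without negative flips, this identity is valid for inclusive weights. For strict weights it fails when an example is first classified correctly, and so does the bound.

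**Proposition 1.** *For strict weights and $\gamma=1$, there is a hinge-loss sequence with $R=1$ and $G=\sqrt2$ on which E-OGD has no negative flips and $\mathrm{Regret}(T)\ge T/3$ for every multiple $T$ of $3$.*

Two baselines follow from Theorem 1. Storing the whole history and using the gradients $r_t\nabla\ell_t(w_t)$ gives (1) unconditionally. Ignoring the weights gives regret at most
$$2\sqrt2RG\sqrt T+2\gamma RGT.\tag{2}$$

## 4 OGD with Reminders

Our algorithm, R-OGD, keeps a table of *reminders*. A reminder consists of an example, a delay $J$, a deadline $F$ and a counter. It is used only at the $J$-th subsequent occurrence of its example. The deadlines keep the table small without knowledge of $T$.

**Algorithm 1: R-OGD**

*Parameters:* table size $m\ge1$; probing rate $\rho\in[0,1]$; probing distributions $\nu_t$ on $\mathcal W$; a delay distribution $(\pi_j)_{j\ge1}$ with all $\pi_j>0$; block length $L$.

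Start with any $v_1\in\mathcal W$, an empty table, $h=0$ and $Q=0$. In round $t$:

1. With probability $\rho$, *probe* by drawing $w_t\sim\nu_t$. Otherwise set $w_t=v_t$. Predict, and observe $z_t$.
2. Discard all reminders with $F<t$. Increment the counter of each reminder of $z_t$. Let $\hat a_t$ be the sum of $t/(m\pi_J)$ over the reminders of $z_t$ whose counter equals their delay $J$.
3. If $c_t=1$, replace all reminders of $z_t$ by a Poisson$(m/t)$ number of new ones. Each has counter $0$, delay $J\sim\pi$ and deadline $F=\lfloor t/U\rfloor$, with $U$ uniform on $(0,1)$. All draws are independent.
4. Let $\hat r_t=1+\gamma(d_t+(1-d_t)\hat a_t)$ and $g_t\in\partial\ell_t(v_t)$. Add $\hat r_tg_t$ to $h$.
5. If $L$ divides $t$, add $\|h\|^2$ to $Q$, set $v_{t+1}=\Pi_{\mathcal W}(v_t-\sqrt2R\,h/\sqrt Q)$ with $0/0=0$, and reset $h$ to $0$. Otherwise set $v_{t+1}=v_t$.

The distribution $\nu_t$ may depend on $v_{1:t}$. The adversary does not see the table.

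### 4.1 Theoretical Analysis of R-OGD

Proofs are given in the appendices. If $a_t=1$, let $p_t$ be the last round before $t$ in which $z_t$ was classified correctly. Let the *age* $j_t\ge1$ be the number of occurrences of $z_t$ in rounds $p_t+1,\dots,t$. If $a_t=0$, put $j_t=0$. The total variance of the estimates is
$$V=\mathbb E\sum_{t\le T:\ a_t=1,\ d_t=0}\frac{t}{m\pi_{j_t}}.$$

**Lemma 1.** *Against any adaptive adversary, the number of reminders after each round is stochastically dominated by Poisson$(m)$, and*
$$\mathbb E\,\mathrm{Regret}(T)\le(1+\gamma)RG\left(2\sqrt{2LT}+2\rho T+4\beta\sqrt V\right).$$

With inclusive weights, only negative flips contribute to $V$. If there are none, the choice $\rho=0$, $L=1$ recovers (1) with the same constant. In general, probing controls $V$.

**Lemma 2.** *Let $0<q\le1$. Suppose that whenever $a_t=1$, the probability of $c_t=1$, given $z_t$ and all earlier rounds, is at least $q$. If $\pi_j=(q/2)(1-q/2)^{j-1}$, then $V\le4T^2/(mq)$.*

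The two lemmas give our main result.

**Theorem 2.** *For every $m\ge1$, R-OGD can be tuned so that it stores at most $m$ examples in expectation after each round and satisfies the following against every adaptive adversary.*

*(a) If the origin lies in the relative interior of $\mathcal W$, as it does for every norm ball, then for all $T$,*
$$\mathbb E\,\mathrm{Regret}(T)\le(1+\gamma)RG\left(2\sqrt{2T}+14\,T\Big(\frac{\beta^2}{m}\Big)^{1/3}\right).$$

*(b) For arbitrary $\mathcal W$ and known $T$, with $\lceil(m/\beta^2)^{2/5}\rceil$ weight vectors stored in addition,*
$$\mathbb E\,\mathrm{Regret}(T)\le(1+\gamma)RG\left(2\sqrt{2T}+17\,T\Big(\frac{\beta^2}{m}\Big)^{1/5}\right).$$

## 5 Lower Bounds

A *$B$-bit learner* retains between rounds only a state with a prefix-free encoding of expected length at most $B$. It has unlimited computation and free access to $t$, $T$ and its random coins.

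**Theorem 3.** *There is an absolute constant $\kappa>0$ such that the following holds for all $T\ge2$ and $\log_2T\le B\le\kappa T$.*

*(a) There is a problem with $\mathcal W=[-1,1]^2\times\{0\}$, $O(T)$ possible examples, linear losses and $G=1$, on which every $B$-bit learner has, for some fixed sequence,*
$$\mathbb E\,\mathrm{Regret}(T)\ge\kappa(1+\gamma)\left(\sqrt T+T\min\Big\{\beta,\Big(\frac{\beta^2}{B}\Big)^{1/3}\Big\}\right).$$

*(b) On the same problem, a strong adversary forces $\mathbb E\,\mathrm{Regret}(T)\ge\kappa\gamma T$ on every $B$-bit learner. If the learner is deterministic, a fixed sequence does so.*

*(c) For the hinge loss on $\mathcal W=[-1,1]\times\{0\}$, with $G=\sqrt5$, strict weights and $\gamma\le1$, an adaptive adversary forces $\mathbb E\,\mathrm{Regret}(T)\ge\kappa T\min\{\beta,(\beta^2/B)^{1/3}\}$ on every $B$-bit learner.*

Rescaling $\mathcal W$ and the losses restores the factor $RG$. Part (a) then has the same form as the better of Theorem 2(a) and (2), with bits in place of examples.

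To compare the two units, take a fixed dimension and polynomially many possible examples, as in part (a). A reminder occupies $O(\log T)$ bits, because delays and deadlines can be capped at $T+1$. The remaining state fits in $O(\log T)$ expected bits if we round $v_t$ within $\mathcal W$ to accuracy $R/T$ and round $Q$ up to a multiple of $(1+\gamma)^2G^2$. In the usual telescoping proof of Theorem 1, the first rounding costs at most $\sqrt2R\sqrt Q$, and the second adds at most $(1+\gamma)^2G^2T$ to $Q$. Only constants change.

R-OGD therefore uses $O(m\log T)$ bits, and the trade-off is optimal in $T$, $\gamma$ and memory up to a factor $O((\log T)^{1/3})$. For fixed $\gamma$, part (a) also shows that regret $o(T^{2/3})$ requires $\Omega(T)$ bits. Hence no learner with sublinear memory satisfies (1) unconditionally.

## 6 Related Work

The objective is due to Oiwa and Nakagawa (2014), whose first open problem asks for step sizes that follow $r_t$ without storing the history. Bansal et al. (2019) and Yan et al. (2021) later studied negative flips between retrained models. Memory–regret trade-offs are known for prediction with experts (Srinivas et al. 2022; Peng and Rubinstein 2023), and finite buffers have been analyzed for pairwise losses (Kar et al. 2013). In those problems the loss weights are not determined by which of the learner's own predictions were correct.

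Refreshing an item's sampling status when it recurs is a known streaming technique (Gemulla, Lehner, and Haas 2007; Chakraborty, Vinodchandran, and Meel 2022). Cohen et al. (2026) show that it is biased on adaptive streams, and repair it for scalar statistics using differential privacy. Cohen, Singhal, and Stemmer (2025) obtain robust sketches when each key takes part in few queries. Retiring randomness once it has been exposed is the principle of sketch switching (Ben-Eliezer et al. 2020). Our reminders apply that principle to each occurrence, and probing limits the number of occurrences that must be covered.

Forced exploration and importance weighting come from bandit algorithms (Auer et al. 2002), and blocking is a standard way to limit switches (Arora, Dekel, and Tewari 2012). Our lower bound uses a weak hidden correlation, as Gap-Hamming bounds for distinct elements do (Indyk and Woodruff 2003). Lemma 3 below is a subsampled form of the strong data processing argument (Ahlswede and Gács 1976; Hadar et al. 2019). The added difficulty here is that the learner can change the hidden quantity by endowing examples.

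## 7 Conclusion and Open Problems

We removed the no-flip hypothesis from online learning with the endowment effect. For feasible sets surrounding the origin, we determined the cost of limited memory up to a factor $(\log T)^{1/3}$.

Two gaps remain besides this factor. For arbitrary convex sets, the best exponent lies between $1/5$ and $1/3$, and we have not determined it. Also, our lower bound for fixed sequences uses losses that are not functions of the margin, while our hinge-loss bound uses an adaptive adversary. Margin losses on fixed or i.i.d. sequences may allow a better rate.

## A Proofs of the Results in Sections 3 and 4

**Proof of Proposition 1.** Take $\mathcal W=[-1,1]\times\{0\}$, $x_t=(1,1/t)$, and labels repeating the pattern $+1,-1,-1$. Then $c=1/2$. All examples are distinct, so $r_t=1$ and there are no negative flips.

Identify $w_t$ with its first coordinate, and suppose $w_t\ge0$ at the start of a period. The first prediction is correct, so
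$$w_{t+1}=\min\{1,w_t+t^{-1/2}\}\ge\max\{w_t,t^{-1/2}\}.$$
Each of the next two steps subtracts less than $t^{-1/2}/2$. By induction, all iterates are nonnegative. The loss in a period is $3-w_t+w_{t+1}+w_{t+2}\ge3$, whereas $u=(-1,0)$ loses $2$. ∎

**Proof of Lemma 1.** For every $s$, draw in advance the delays and deadlines that round $s$ would create if it were correct. Let $\Lambda_{s,j}$ be the list of those deadlines whose delay is $j$. By Poisson splitting, the lists $\Lambda_{s,j}$ are independent. A deadline from round $s$ is at least $t\ge s$ with probability $s/t$. So the number of entries of $\Lambda_{s,j}$ that are at least $t$ is Poisson$(m\pi_j/t)$. Summing over $j$ and $s\le t$ gives a Poisson$(m)$ variable, which bounds the table size after round $t$.

If $a_t=0$, then $\hat a_t=0$. If $a_t=1$, then $\hat a_t=tC_t/(m\pi_{j_t})$, where $C_t$ counts the entries of $\Lambda_{p_t,j_t}$ that are at least $t$. We say that round $t$ *reads* this list. No list is read twice, since $t$ is the $j_t$-th occurrence of $z_{p_t}$ after round $p_t$. A list affects the weight vectors, and hence the adversary, only by being read.

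Let $\mathcal F_t$ be generated by the lists read before round $t$ and by all randomness other than the lists. It determines $z_t,v_t,w_t,g_t,d_t,a_t,p_t$ and $j_t$. For $A\in\mathcal F_t$ and fixed $(s,j)$, the event $A\cap\{a_t=1,\ (p_t,j_t)=(s,j)\}$ does not depend on $\Lambda_{s,j}$. Therefore, given $\mathcal F_t$ and on $\{a_t=1\}$, the count $C_t$ is Poisson$(m\pi_{j_t}/t)$. So $\hat a_t$ has conditional mean $1$ and variance $t/(m\pi_{j_t})$.

It follows that
$$\zeta_t=(\hat r_t-r_t)g_t=\gamma(1-d_t)(\hat a_t-a_t)g_t$$
is a martingale difference sequence with $\sum_t\mathbb E\|\zeta_t\|^2\le\gamma^2G^2V$.

Let $Q=\sum_I\|\sum_{t\in I}\hat r_tg_t\|^2$, where $I$ ranges over the blocks and the last block is truncated at $T$. By the triangle inequality, Jensen's inequality and the orthogonality of the $\zeta_t$,
$$\mathbb E\sqrt Q\le(1+\gamma)G\sqrt{LT}+\gamma G\sqrt V,\qquad \mathbb E\Big\|\sum_t\zeta_t\Big\|\le\gamma G\sqrt V.$$

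Let $P$ be the number of probes. Replacing $\ell_t(w_t)$ by $\ell_t(v_t)$, with the weights $r_t$ unchanged, costs at most $2(1+\gamma)RG$ per probe. By convexity, the identity $r_tg_t=\hat r_tg_t-\zeta_t$, and Theorem 1 applied to the block sums,
$$\mathrm{Regret}(T)\le2(1+\gamma)RGP+2\sqrt2R\sqrt Q-\sum_t\langle\zeta_t,v_t\rangle+R\Big\|\sum_t\zeta_t\Big\|.$$
Take expectations, using $\mathbb EP=\rho T$, $\mathbb E\langle\zeta_t,v_t\rangle=0$ and $2\sqrt2+1\le4$. ∎

**Proof of Lemma 2.** Put $\theta=1-q/2$ and $A_j=\mathbb E\,\#\{t\le T:j_t\ge j\}$ for $j\ge1$. Map each round of age at least $j+1$ to the previous occurrence of the same example. This map is injective, and each image is a misclassified round of age at least $j$.

The age $j_t$ is determined by $z_t$ and the earlier rounds, so the hypothesis gives $A_{j+1}\le(1-q)A_j$. Since $1-q\le\theta^2$, we get $A_j\le T\theta^{2(j-1)}$. Summation by parts yields
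$$\mathbb E\sum_{t\le T:\,a_t=1}\theta^{1-j_t}=A_1+(1-\theta)\sum_{j\ge2}\theta^{1-j}A_j\le(1+\theta)T\le2T.$$
As $1/\pi_j=(2/q)\theta^{1-j}$, we conclude that $V\le(T/m)(2/q)(2T)$. ∎

**Proof of Theorem 2.** (a) Take $L=1$ and $\rho=(\beta^2/m)^{1/3}$. Let $\nu_t$ be uniform on a ball of $\mathrm{span}\,\mathcal W$ that is centered at the origin and contained in $\mathcal W$.

Consider an endowed example $(x,y)$. If $x$ is orthogonal to $\mathcal W$, all weight vectors give the same prediction, which must be the correct one. Otherwise a probe is correct with probability $1/2$. The adversary chooses $z_t$ without seeing the current probe, so Lemma 2 applies with $q=\rho/2$ and the corresponding $\pi$. It gives
$$4\beta\sqrt V\le8\sqrt2\,\beta T/\sqrt{m\rho}=8\sqrt2\,\rho T.$$
Lemma 1 and $2+8\sqrt2\le14$ give the claim. No parameter depends on $T$.

(b) Take $\rho=(\beta^2/m)^{1/5}$, $K=\lceil\rho^{-2}\rceil$ and $L=\lceil T/K\rceil$, so that there are at most $K$ blocks. Store the iterate of each block when the block begins, and let $\nu_t$ be uniform on the stored iterates.

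Every vector played so far is stored, so every endowed example is classified correctly by some stored vector. Lemma 2 applies with $q=\rho/K\ge\rho^3/2$, and again gives $4\beta\sqrt V\le8\sqrt2\,\rho T$. Also $\sqrt{LT}\le\sqrt T+\rho T$. Lemma 1 and $2+10\sqrt2\le17$ give the claim. ∎

## B Proof of Theorem 3

The three parts share one argument. A first phase makes the learner endow many examples. A second phase repeats a small pool of examples, whose weights determine the best comparator. The learner remembers too little to identify that comparator, and endowing the whole pool is too costly. Symbols introduced below are local to this appendix.

### B.1 The Common Construction

Let $\epsilon=\frac14\min\{1,(\beta B)^{-1/3}\}$ in parts (a) and (c), and $\epsilon=\frac14$ in part (b). Put
$$k=\lceil100\epsilon^2B\rceil,\qquad M=\lfloor T/(2k)\rfloor,\qquad N=kM.$$
Since $\epsilon^2B\ge1/16$, we have $k\le116\epsilon^2B$. For small enough $\kappa$,
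$$M\ge\frac T{4k},\qquad\epsilon^2M\ge\frac{T}{464B}\ge192^2,\qquad T':=T-N-1\ge\frac T4.\tag{3}$$
In parts (a) and (c) we also have $k\beta\epsilon\le116/64\le4$, so $M\ge\beta\epsilon T/16$. Put $\lambda=1-1/(4M)$ in those parts and $\lambda=1$ in part (b). In every case,
$$\beta\epsilon T(1-\lambda)\le4.\tag{4}$$

**First phase.** There are distinct examples $z(i,b,y)$ for $i\le N$ and $b,y\in\{\pm1\}$. The example $z(i,b,y)$ has label $y$, and its predicted label is $\mathrm{sgn}\,w^{(1)}$. Round $i\le N$ shows $z(i,b_i,y_i)$, where all $b_i,y_i$ are independent uniform signs. Fix a nonrandom sign $\tau$ such that
$$h_i=1[\hat y_i=\tau],\qquad H=\sum_{i\le N}h_i$$
satisfy $\mathbb EH\ge N/2$. Note that $h_i$ is determined before $(b_i,y_i)$ is drawn.

**Hidden sign.** Split $1,\dots,N$ into $M$ consecutive groups of size $k$. Independently, draw a uniform sign $\sigma$, a uniform index $i_l$ from each group $l$, and signs $\eta_l$ of mean $\epsilon$. Put $s_l=\sigma\eta_lb_{i_l}$.

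**Second phase.** Round $N+1$ shows a *filler* example. Each later round draws one of $4M$ slots uniformly. The example shown depends only on that draw, on $H$ and $(i_l,s_l)_{l\le M}$, and on the play so far in this phase.

For $t\ge N+2$, define
$$\chi_t=1[\mathrm{sgn}\,w_t^{(1)}=\tau],\qquad X_t=\sum_{N+2\le t'<t}\chi_{t'},\qquad Z_t=\lambda^{X_t}H/N\in[0,1],$$
and let $X=X_{T+1}$. Let $\mathcal G_t$ contain everything determined before the slot draw of round $t$, including $\sigma$ and $w_t$.

Section B.3 specifies the slots. It also gives a comparator $u$ depending only on $\sigma$, a function $\xi_t\in[-1,1]$ of $w_t$, and a $\mathcal G_t$-measurable quantity $D_t$, with the following properties.

**(P1)** Rounds $1,\dots,N+1$ have nonnegative expected regret against $u$. For later rounds,
$$\mathbb E\big[r_t(\ell_t(w_t)-\ell_t(u))\mid\mathcal G_t\big]\ge\frac{1+\gamma}{16}\chi_t+\frac{\gamma}{16M}D_t(\sigma+\xi_t).$$

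**(P2)** $D_{N+2}=\sum_lh_{i_l}f_l-\mu H/k$, where $\mu$ is a constant, $f_l=f(y_{i_l},b_{i_l},s_l)\in[-1,1]$, and $\mathbb E[f_l\mid\sigma]=\mu+\sigma\epsilon/4$.

**(P3)** $\mathbb E[D_{t+1}\mid\mathcal G_t]=\lambda^{\chi_t}D_t$, and $\sum_t(D_{t+1}-D_t)^2\le2M$.

### B.2 From the Properties to the Regret

The first lemma says that the learner cannot identify $\sigma$.

**Lemma 3.** $|\mathbb E[\sigma\xi_tZ_t]|\le1/4$.

*Proof.* Let $S$ consist of the learner's coins, its state after round $N$, and $H$. The coins are independent of $b_{1:N}$. So, in nats,
$$I(S;b_{1:N})\le(B+\log_2T)\ln2\le2B\ln2.$$
Put $\delta_i=\mathbb E[b_i\mid S,b_{1:i-1}]$. Pinsker's inequality and the chain rule give
$$\sum_i\mathbb E\delta_i^2\le2I(S;b_{1:N})\le3B.$$

Let $P_\sigma$ be the law of $Y=(S,i_{1:M},s_{1:M})$ given $\sigma$. Let $P_0$ be the law obtained by replacing $s_{1:M}$ with independent uniform signs. It does not depend on $\sigma$. A sign of mean $\delta$ has divergence at most $\delta^2$ from a uniform sign. For fixed $\sigma$, the chain rule therefore gives
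$$\mathrm{KL}(P_\sigma\|P_0)\le\sum_l\mathbb E\Big[\mathbb E[s_l\mid S,i_{1:M},s_{1:l-1}]^2\Big].$$

By Jensen's inequality, conditioning also on $b_{1:i_l-1}$ can only increase each term. The signs $s_{1:l-1}$ are functions of these bits, the indices and independent noise. So the inner expectation becomes $\sigma\epsilon\delta_{i_l}$, and
$$\mathrm{KL}(P_\sigma\|P_0)\le\frac{\epsilon^2}{k}\sum_i\mathbb E\delta_i^2\le0.03.$$
Pinsker's inequality gives $\|P_\sigma-P_0\|_1\le\sqrt{0.06}<1/4$.

Finally, $\xi_tZ_t\in[-1,1]$ is a function of $Y$ and the independent slot draws. Hence $|\mathbb E[\sigma\xi_tZ_t]|\le\frac12\|P_{1}-P_{-1}\|_1\le1/4$. ∎

The second lemma says that $D_t$ nevertheless follows $\sigma$.

**Lemma 4.** $\mathbb E\,|D_t-\sigma\epsilon MZ_t/4|\le3\sqrt M$.

*Proof.* Put $\bar f=\mu+\sigma\epsilon/4$. By (P2),
$$D_{N+2}-\frac{\sigma\epsilon MH}{4N}=\sum_lh_{i_l}(f_l-\bar f)+\bar f\Big(\sum_lh_{i_l}-\frac Hk\Big).$$
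Given $\sigma$ and the indices, $(y_{i_l},b_{i_l},\eta_l)$ is independent of $h_{i_l}$ and of the earlier terms. So the first sum is a martingale with second moment at most $M$. Given the first phase, the $h_{i_l}$ are independent Bernoulli variables with total mean $H/k$. So the second term has second moment at most $M/4$. The left side thus has expected absolute value at most $\frac32\sqrt M$.

Next let $\Delta_t=D_t-\lambda^{X_t}D_{N+2}$. By (P3),
$$\Delta_{t+1}=\lambda^{\chi_t}\Delta_t+\big(D_{t+1}-\mathbb E[D_{t+1}\mid\mathcal G_t]\big).$$
Hence $\mathbb E\Delta_{t+1}^2\le\mathbb E\Delta_t^2+\mathbb E(D_{t+1}-D_t)^2$, and so $\mathbb E\Delta_t^2\le2M$. The lemma follows from $\frac32+\sqrt2\le3$. ∎

Bernoulli's inequality gives $\mathbb EZ_t\ge\frac12-(1-\lambda)\mathbb EX$, and (3) gives $6\sqrt M\le\epsilon M/32$. By the two lemmas,
$$\mathbb E[D_t(\sigma+\xi_t)]\ge\frac{\epsilon M}{4}\Big(\mathbb EZ_t-\frac14\Big)-6\sqrt M\ge\frac{\epsilon M}{32}-\frac{\epsilon M}{4}(1-\lambda)\mathbb EX.$$
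Summing (P1) over the rounds,
$$\frac{16}{1+\gamma}\,\mathbb E\,\mathrm{Regret}(T)\ge\frac{\beta\epsilon T'}{32}+\Big(1-\frac{\beta\epsilon T'(1-\lambda)}4\Big)\mathbb EX.$$
The coefficient of $\mathbb EX$ is nonnegative by (4). Therefore
$$\mathbb E\,\mathrm{Regret}(T)\ge\gamma\epsilon T/2048.\tag{5}$$
Substituting $\epsilon$ gives the three bounds of Theorem 3, apart from the $\sqrt T$ term in (a), which is treated below.

### B.3 Verifying the Properties

The last coordinate of each input is a serial number in $[0,1]$, written $*$. It distinguishes examples and has no effect on predictions.

**Part (a).** The example $z(i,b,y)$ has input $(1,0,*)$ and loss $bw^{(2)}/4$. There are two fillers, with inputs $(0,0,*)$, label $+1$ and losses $\pm w^{(1)}$. They are always classified correctly. We use the one with loss $\tau w^{(1)}$, which has weight $1+\gamma$ from round $N+2$ on.

For each $l$ with $s_l=1$, two slots hold the *pool* examples $z(i_l,+1,\tau)$ and $z(i_l,-1,\tau)$. The other slots, at least $2M$ of them, hold the filler. Take $u=(-\tau,-\sigma,0)$ and $\xi_t=w_t^{(2)}$. Let $D_t$ be the sum of the signs $b$ of the pool examples endowed before round $t$, so that $|D_t|\le M$.

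*(P1).* In the first phase, $b_i$ is independent of $(w_i,r_i,\sigma)$, so the expected regret is zero. The filler has regret $r_t(1+\tau w_t^{(1)})\ge0$, and this is at least $r_t$ if $\mathrm{sgn}\,w_t^{(1)}=\tau$. For $t\ge N+2$, the filler slots therefore contribute at least $(1+\gamma)\chi_t/2$.

The signs in the pool sum to zero, so the pool slots contribute exactly $\gamma D_t(\sigma+\xi_t)/(16M)$. The one exception is inclusive weights with $\chi_t=1$, where they contribute $0$. The discrepancy is then at most $\gamma/8$, and $(1+\gamma)/2-\gamma/8\ge(1+\gamma)/16$.

*(P2).* The example $z(i_l,b,\tau)$ is endowed in the first phase exactly when $b=b_{i_l}$, $y_{i_l}=\tau$ and $h_{i_l}=1$. So take $f(y,b,s)=1[y=\tau]\,b(1+s)/2$ and $\mu=0$.

*(P3).* If $\chi_t=0$, no pool example can become endowed. If $\chi_t=1$, each unendowed pool example becomes endowed with probability $1/(4M)$, and the signs of these examples sum to $-D_t$. In total $D_t$ changes at most $2M$ times, each time by $1$.

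This random sequence is independent of the learner's coins, so some fixed sequence satisfies (5).

For the $\sqrt T$ term, show instead a uniformly random one of the two fillers in every round. If all weights were $1+\gamma$, Khintchine's inequality would give expected regret at least $(1+\gamma)\sqrt{T/2}$. At most two rounds have weight $1$, which changes the regret by at most $4\gamma$. Since $T\ge1/\kappa$, the larger of this bound and (5) proves (a).

**Part (b).** Use the same construction, but show the filler whenever $\chi_t=1$. A strong adversary can do this. Such a round has regret at least $1+\gamma$, so (P1) holds. Property (P2) is unchanged. Now $D_t$ is constant, which is (P3) with $\lambda=1$. Against a deterministic learner, each outcome of the adversary's randomness gives a fixed sequence, and one of them satisfies (5).

**Part (c).** The loss is $(1-y\langle w,x\rangle)_+$, and $z(i,b,y)$ has input $(1,*)$. Write $\omega=-\tau w^{(1)}$ and $\phi=H/(4N)$. A *new* example has an unused serial number determined by $t$, and thus has weight $1$. A filler is a new example with input $(2,*)$ and label $-\tau$. Its loss is $(1-2\omega)_+$.

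Call $l$ *live* until $z(i_l,s_l,\tau)$ is classified correctly in the second phase. Each live $l$ owns three slots.

- One slot holds $z(i_l,s_l,\tau)$, whose loss is $1+\omega$.
- Two slots produce a new example with input $((1+\gamma\phi)/2,*)$ and label $-\tau$, whose loss is $1-(1+\gamma\phi)\omega/2$.

The other slots, at least $M$ of them, produce fillers. This adversary uses only past predictions, so it is adaptive.

Let $e_l$ indicate that $z(i_l,s_l,\tau)$ was endowed in the first phase, and put $D_t=\sum_{l\text{ live}}(e_l-\phi)$. Let $u$ correspond to $\omega^*=(3-\sigma)/4$. Put $\bar\omega_t=\max\{\omega_t,1/2\}$ and $\xi_t=4\bar\omega_t-3$.

*(P1).* In the first phase, the labels are uniform and the weights are $1$, so the expected regret is zero. A filler has regret $2(\bar\omega_t-\omega_t)\ge0$. The three slots of a live $l$ have total regret $\gamma(e_l-\phi)(\omega_t-\omega^*)$. Since $\gamma|D_t|\le M$, the conditional expected regret is at least
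$$\frac{\bar\omega_t-\omega_t}2+\frac{\gamma D_t}{4M}(\omega_t-\omega^*)\ \ge\ \frac{\bar\omega_t-\omega_t}4+\frac{\gamma D_t}{4M}(\bar\omega_t-\omega^*).$$
Here $\bar\omega_t-\omega^*=(\sigma+\xi_t)/4$. If $\chi_t=1$, then $\omega_t\le0$, so the first term on the right is at least $1/8\ge(1+\gamma)/16$.

*(P2).* Take $f(y,b,s)=1[y=\tau]\,1[s=b]$ and $\mu=1/4$, and note that $M\phi=H/(4k)$.

*(P3).* If $\chi_t=0$, the live set does not change. If $\chi_t=1$, each live index leaves it with probability $1/(4M)$. In total $D_t$ changes at most $M$ times, each time by at most $1$. ∎
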